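# Scale-Free Gradient Methods Cannot Be Accelerated: The Optimal Convergence Rate from Gradient Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** The memory statistic of MSTGD is made unbiased by weights that depend on the ratio of consecutive mean gradients. This paper asks how fast any method can converge when these ratios are supplied exactly. The ratios determine the gradient up to one unknown, fixed gain per coordinate. This is also all that Adam, AdaGrad and other scale-free methods use. For smooth strongly convex functions with condition number $\kappa$, we show that the optimal rate is $\exp(-\Theta(k/\kappa))$, so Nesterov acceleration is impossible. The lower bound holds in polynomial dimension for all randomized algorithms, even with exact function values. For deterministic coordinatewise methods it holds on a single quadratic, under every choice of step sizes and momentum. A ratio-calibrated method attains the rate. If the gains are known up to a factor $K$, the optimal rate is $\exp(-\Theta(k/\sqrt{\kappa\min\{K,\kappa\}}))$.

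## 1. Introduction

We study the minimization of a training loss

$$J(W)=\frac1N\sum_{i=1}^N J_i(W),\qquad W\in\mathbb R^d,$$

whose samples are divided into classes. The MSTGD method of Chen, Zhang, Zhang and Li [1] keeps one vector per class and updates it, coordinate by coordinate, as

$$G^k=p^kG^{k-1}+q^kg^k,\qquad p^k=(1-q^k)\frac{E^k}{E^{k-1}}. \tag{1}$$

Here $g^k$ is a sampled gradient at $W_k$ and $E^k$ is its class mean. The second equation is the unbiasedness condition of [1]. Its ratio $E^k/E^{k-1}$ measures what [1] calls the fluctuation effect.

The aim of [1] is an exponential convergence rate that does not depend on $N$. Unindexed samples alone cannot provide one [2], so the ratios would have to do the work. This suggests a question: **what is the best convergence rate that exact gradient ratios can give?**

There are three main contributions.

- We prove that $\Omega(\kappa\log(1/\epsilon))$ ratio queries are necessary for every randomized algorithm. The same bound follows for every scale-free method. To our knowledge, the best lower bound previously applicable to this class was the classical $\Omega(\sqrt\kappa\log(1/\epsilon))$.
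- We give an explicit quadratic on which all deterministic coordinatewise scale-free methods are this slow, even when tuned with full knowledge of the quadratic.
- We give a matching method, Ratio-Calibrated Gradient Descent (RCGD), and determine the optimal rate for every spread $K$ of the gains.

The results are worst-case statements, and we report no experiments. No convergence claim of [1] is used.

### 1.1 Related works

The first relevant topic is scale-freeness. Kingma and Ba [3] noted that Adam is invariant under diagonal rescaling of the gradients. Orabona and Pál [4] studied scale-free algorithms in online learning. Zhuang et al. [5] showed that coordinatewise scale-freeness removes all dependence on $\kappa$ for diagonal quadratics. We determine its cost on general objectives.

The second topic is acceleration. With true gradients, the optimal complexity is $\Theta(\sqrt\kappa\log(1/\epsilon))$ [6, 7]. Dereich, Jentzen and Riekert [8] proved that Adam attains the accelerated rate locally when the constant $\varepsilon$ in its denominator is positive. That constant breaks scale-freeness. Our results show that a global accelerated guarantee requires breaking it.

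The third topic is diagonal preconditioning. Jambulapati et al. [9] proved that Jacobi scaling can square the optimal diagonally scaled condition number, and does no worse than that. Their work is the closest to ours and is discussed in Section 5.

### 1.2 Notation and basic definition

- $\|\cdot\|$ is the Euclidean norm. For positive weights $a$, we write $\langle v,w\rangle_a=\sum_i a_iv_iw_i$, with norm $\|\cdot\|_a$.
- $W_*$ is the minimizer, and the reference point is $W_0=0$.
- An output $\hat W$ is *$\epsilon$-accurate* if $\|\hat W-W_*\|^2\le\epsilon\|W_*\|^2$.
- Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute.

## 2. Properties of gradient ratios

### 2.1 What the memory statistic estimates

**Lemma 1.** Fix a class and a coordinate, suppose that no $E^k$ vanishes, and put $\rho^k=E^k/E^0$. Then (1) is equivalent to

$$G^k=\rho^kZ^k,\qquad Z^k=(1-q^k)Z^{k-1}+q^k g^k/\rho^k .$$

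The number $\rho^k$ is a product of the ratios in (1), and $Z^k$ is a running estimate of the constant $E^0$. Thus the ratios already give the whole trajectory of each partial derivative, up to one factor. The samples only calibrate that factor.

### 2.2 The ratio oracle and scale-free methods

**Definition 1.** A *ratio oracle* has a fixed, unknown, invertible diagonal matrix $\Gamma$. At a query $W$ it returns

$$J(W)\quad\text{and}\quad Y(W)=\Gamma\nabla J(W).$$

The gains have *spread $K$* if all $\Gamma_i$ lie in $[1/K,1]$. Spread $K=\infty$ allows arbitrary nonzero gains of either sign.

All ratios $\partial_iJ(W)/\partial_iJ(W')$ can be computed from $Y$. Conversely, when the denominators are nonzero, the ratios give $Y$ with $\Gamma_i=1/\partial_iJ(W_0)$. We include function values to strengthen the lower bound. RCGD does not use them.

**Definition 2.** A method is *scale-free* if its iterates do not change when all gradients are multiplied by a fixed positive diagonal matrix. It is *coordinatewise scale-free* if

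$$W_{k,i}=\Psi_k\big(\partial_iJ(W_0),\dots,\partial_iJ(W_{k-1})\big),$$

where the $\Psi_k$ are arbitrary functions with $\Psi_k(\lambda y)=\Psi_k(y)$ for all $\lambda>0$.

Sign descent is coordinatewise scale-free. So are AdaGrad, RMSProp, Adam, AdamW, AdaMax, Nadam and AMSGrad, with $\varepsilon=0$ and the convention $0/0=0$.

## 3. RCGD algorithm based on ratios

RCGD estimates the diagonal of the observed Hessian by random probing, following Bekas, Kokiopoulou and Saad [10]. Dividing by this estimate cancels the gains. It then runs Nesterov's method with the resulting Jacobi preconditioner.

**Algorithm 1 (RCGD).** The parameters are $\kappa$ and a failure probability $\delta$.

1. Choose the least odd integer $s\ge8\ln(d/\delta)$. Draw $s$ groups of $\lceil96\kappa\rceil$ independent vectors $v\sim\mathcal N(0,I)$.
2. In each group, average $\frac12v_i\big(Y_i(v)-Y_i(-v)\big)$. Let $\hat\mu_i$ be the median of the $s$ averages.
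3. Set $V_0=W_0=0$ and $\beta=(\sqrt3\kappa-1)/(\sqrt3\kappa+1)$.
4. For $k=0,1,\dots$, set
$$W_{k+1,i}=V_{k,i}-\frac{Y_i(V_k)}{2\kappa\hat\mu_i},\qquad V_{k+1}=W_{k+1}+\beta(W_{k+1}-W_k).$$

## 4. Optimal linear convergence rate

### 4.1 Background and assumptions

We assume the following, and write $\kappa=L/c$. Algorithms may know $c$, $L$ and $K$.

- $A_1)$ The gradient of $J$ is $L$-Lipschitz.
- $A_2)$ $J$ is $c$-strongly convex.

### 4.2 Convergence results of RCGD

**Theorem 1.** Assume $A_1)$ and $A_2)$.

1. For finite spread $K$, Nesterov's method applied to $Y$, with step $1/L$ and momentum tuned to condition number $K\kappa$, satisfies
$$\|W_k-W_*\|^2\le2\kappa\big(1-1/\sqrt{K\kappa}\big)^k\|W_*\|^2 .$$
2. For arbitrary gains, RCGD makes $O(\kappa\log(2d/\delta))$ calibration queries. With probability at least $1-\delta$, for all $k$,
$$\|W_k-W_*\|^2\le2\kappa\big(1-1/(\sqrt3\kappa)\big)^k\|W_*\|^2 .$$

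RCGD uses momentum only to reach the rate of plain gradient descent. The next results show that this loss is unavoidable.

### 4.3 Lower bound for coordinatewise methods

**Theorem 2.** Let $\kappa\ge640$ and $k\ge1$. There is a quadratic $J$ satisfying $A_1)$ and $A_2)$, in dimension $O(\kappa^2+\kappa k)$, on which every coordinatewise scale-free method has

$$\|W_k-W_*\|^2\ge\tfrac15e^{-1080k/\kappa}\|W_*\|^2 .$$

The quadratic is chosen before the functions $\Psi_k$. The theorem therefore covers exact line searches, restarts, and any shared hyperparameters computed from $J$ or from the run.

The construction starts from a Nesterov chain with about $\sqrt\kappa$ links. The coordinates of each link are hidden among decoys whose gradients are smaller but exactly proportional. Each query separates only one group of decoys, and each link has about $\sqrt\kappa$ such groups.

### 4.4 Lower bound for all randomized algorithms

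**Theorem 3 (main theorem).** There is an absolute constant $C_0$ with the following property. Let $\kappa\ge3200$, $K\ge16$ and $k\ge0$, and put

$$\tau=\sqrt{\kappa\min\{K,\kappa\}}.$$

There is a dimension $d\le(\kappa e^{k/\tau})^{C_0}$ such that, for every randomized algorithm making $k$ queries in $\mathbb R^d$, some $J$ satisfying $A_1)$ and $A_2)$ and some positive gains of spread $K$ give

$$\mathbb P\Big(\|\hat W-W_*\|^2\ge\tfrac16e^{-C_0k/\tau}\|W_*\|^2\Big)\ge\tfrac34 .$$

No restriction is placed on memory, on the precision of the answers, or on the size of the queries. A scale-free method behaves identically on $\nabla J$ and on $Y$, so it obeys this bound with $\tau=\kappa$.

**Corollary 1.** Let $\kappa\ge3200$, $K\ge16$ and $\epsilon\le1/\kappa$. In the worst case over dimensions $d\le\epsilon^{-C_0-1}$, the number of queries needed for $\epsilon$-accuracy with probability $1/2$ is

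$$\Theta\big(\sqrt{\kappa\min\{K,\kappa\}}\,\log(1/\epsilon)\big).$$

We now return to MSTGD. With several classes, the classwise ratios need not determine the minimizer. For example, class losses $\lambda(W-1)^2$ and $(W+1)^2$ give the same ratios for all $\lambda>0$. This is why the upper bound uses ratios of the full gradient. The lower bound holds even when both kinds are given.

**Corollary 2.** Consider a method that receives, at $k$ points, the exact ratios of all class gradient means, of all class gradient variances, and of the full gradient. It may also draw gradients uniformly within classes, at most $\frac14\min_jN_j$ in total, where the $N_j$ are the class sizes. For $\kappa\ge3200$, on some finite sum satisfying $A_1)$ and $A_2)$, with probability at least $1/2$,

$$\|\hat W-W_*\|^2\ge\tfrac16e^{-C_0k/\kappa}\|W_*\|^2 .$$

These ratios determine the ideal weights of [1]. Hence no way of using those weights gives an accelerated guarantee that is independent of $N$ and of the noise level.

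## 5. Comparison of related works

### 5.1 Comparison with diagonal preconditioning

Jambulapati et al. [9, Propositions 2 and 3] analyze the Jacobi rule and give a two-block matrix on which it squares the condition number. Our upper bound rests on the same squaring estimate, and our two kinds of coordinates are in the spirit of their example.

Their example concerns one scaling rule and does not bound the number of queries. Theorem 3 covers all algorithms, including those that change their scaling at every step or mix coordinates.

### 5.2 Comparison with other lower bounds

Vaswani, Sun and Babanezhad [11] prove lower bounds for AdaGrad and AMSGrad from properties of their step sizes. Aguirre and Ostrovskii [12] rule out acceleration on a different function class, the entropy-smooth functions. Our function class is the standard one, and the obstruction is the invariance alone. Adam with a fixed $\varepsilon>0$ is not scale-free and is not covered.

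Our proof borrows Nesterov's chain [7], and the use of Huber dead zones and random embeddings from Woodworth and Srebro [13]. The need to neutralize large queries is familiar from Carmon et al. [14]. The union bound over short transcripts is the description-length argument of Dwork et al. [15]. The new ingredients are the chain of nested decoys and a dead zone that preserves its strong convexity.

## 6. Appendix

### 6.1 Proof of Lemma 1

Divide (1) by $\rho^k$ and use $p^k/\rho^k=(1-q^k)/\rho^{k-1}$. ∎

### 6.2 Proof of Theorem 1

We use the standard guarantee [7, Section 2.2]. Let $f$ be $L'$-smooth and $c'$-strongly convex, with $\kappa'=L'/c'$. Nesterov's method with step $1/L'$ and momentum $(\sqrt{\kappa'}-1)/(\sqrt{\kappa'}+1)$ satisfies

$$f(x_k)-f_*\le2(1-1/\sqrt{\kappa'})^k(f(x_0)-f_*).$$

Let $S$ be diagonal with entries in $[s_-,s_+]$, where $s_->0$. For $f(x)=J(S^{1/2}x)$ we may take $L'=Ls_+$ and $c'=cs_-$. In the variable $W=S^{1/2}x$, the method needs only $S\nabla J$, and it gives

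$$\|W_k-W_*\|^2\le2\kappa(1-1/\sqrt{\kappa'})^k\|W_*\|^2.$$

Taking $S=\Gamma$ proves part 1.

For part 2, let $X_i(v)=\frac12(\partial_iJ(v)-\partial_iJ(-v))$. Almost everywhere, $\nabla X_i=He_i$, where

$$H=\tfrac12(\nabla^2J(v)+\nabla^2J(-v)),\qquad cI\preceq H\preceq LI.$$

Gaussian integration by parts gives $\mu_i:=\mathbb E\,v_iX_i=\mathbb E H_{ii}\in[c,L]$. Since $H^2\preceq LH$, we have $\mathbb E\|\nabla X_i\|^2\le L\mu_i$. As $X_i$ is odd, the Gaussian Poincaré inequality gives $\mathbb EX_i^2\le L\mu_i$. Integrating by parts again,

$$\mathbb E\,v_i^2X_i^2=\mathbb EX_i^2+2\mathbb E\,v_iX_i\partial_iX_i\le3L\mu_i+\tfrac12\mathbb E\,v_i^2X_i^2 .$$

Thus $\mathbb E\,v_i^2X_i^2\le6\kappa\mu_i^2$.

By Chebyshev's inequality, each group average, divided by $\Gamma_i\mu_i$, lies in $[\frac12,\frac32]$ with probability at least $3/4$. By Hoeffding's inequality, all $d$ medians do so with probability at least $1-de^{-s/8}\ge1-\delta$. In that case $S_i=\Gamma_i/\hat\mu_i\in[\frac2{3L},\frac2c]$, which gives $L'=2\kappa$ and $\kappa'=3\kappa^2$. ∎

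### 6.3 The hard quadratic

Fix integers $m\ge n\ge2$, $D\ge1$ and $k\ge0$. Put

$$\theta=1-1/m,\qquad B=\lceil k/n\rceil+m,\qquad T=nB.$$

We identify $t=(b-1)n+s\in\{1,\dots,T\}$ with position $s$ in block $b$.

**Cells.** The coordinates are divided into cells $I^\pm_{b,s}$, with $b\le B$ and $s\le n$.

- For $s<n$, put $\Delta_s=Dn^3/(s(s+1))$. Each cell has $\lfloor\Delta_s\rfloor$ coordinates of weight $a_i=\Delta_s/\lfloor\Delta_s\rfloor\in[1,2]$.
- Each *heavy* cell $I^\pm_{b,n}$ has $D$ coordinates of weight $a_i=n^2$.

For either sign, $\bigcup_{r\ge s}I^\pm_{b,r}$ has total weight $Dn^3/s$. In particular, $D\le d\le2BDn^3$.

Let $\phi_{b,s}$ equal $\pm s$ on $\bigcup_{r\ge s}I^\pm_{b,r}$ and zero elsewhere, with $\phi_{b,0}=0$. Then $\langle\phi_{b,r},\phi_{b,s}\rangle_a=2Dn^3\min\{r,s\}$. Hence the vectors

$$u_t=(\phi_{b,s}-\phi_{b,s-1})/\sqrt{2Dn^3}$$

are $a$-orthonormal. Write $A=\operatorname{diag}(a)$, $U=(u_1,\dots,u_T)$ and $z(v)=U^\top Av$. Note that $\|Uz\|\le\|z\|$ and $\|Au_t\|_\infty^2\le n/D$.

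Let $\mathcal P_l$ partition the coordinates according to the values of $u_1,\dots,u_l$. Let $P$ replace each entry of $z\in\mathbb R^T$ by its block mean, and define

$$|z|_*^2=\|(I-P)z\|^2+n^{-2}\|Pz\|^2 .$$

**Lemma 2.**

1. If $t>l$, then $Au_t$ sums to zero on every part of $\mathcal P_l$.
2. If $z=z(v)$ and $v^\perp=v-Uz$, then $\|v\|^2\ge n^{-2}\|Pz\|^2$ and
$$\|v^\perp\|^2+\tfrac12|z|_*^2\le\|v\|^2\le\|v^\perp\|^2+|z|_*^2 .$$

*Proof.* Suppose $l$ is position $s$ of block $b$. The later blocks form one part of $\mathcal P_l$, and the two sets $\bigcup_{r\ge s}I^\pm_{b,r}$ are also parts. If $t$ is in a later block, or if $l=0$, the two signs cancel. If $t$ is position $s'>s$ of block $b$, then $u_t$ is supported on the latter two parts. On each of them, $\phi_{b,s'}$ and $\phi_{b,s'-1}$ have the same weighted sum $\pm Dn^3$. This proves part 1.

The range of $U$ is spanned by the vectors $\mathbf 1_{I^+_{b,s}}-\mathbf 1_{I^-_{b,s}}$, which are eigenvectors of $A$. Therefore $v^\perp$ is also Euclidean-orthogonal to this range.

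The vector $UPz$ is a combination of the $\phi_{b,n}$, so it is supported on the heavy cells, and $\|UPz\|^2=n^{-2}\|Pz\|^2$. The vector $U(I-P)z$ is $a$-orthogonal to every $\phi_{b,n}$, so it vanishes on the heavy cells. Its squared norm therefore lies between $\frac12\|(I-P)z\|^2$ and $\|(I-P)z\|^2$. Part 2 follows. ∎

**The chain.** Set $(\omega_t,\theta_t)=(n,\theta)$ if $t$ begins a block, and $(\omega_t,\theta_t)=(n^2,1)$ otherwise. Let $\pi_t=n-s$ when $t$ has position $s$, and let $\pi_0=0$. With $z_0=1$ and $\zeta_0=0$, define

$$F_0(z)=\frac12\sum_{t\le T}\omega_t(z_t-\theta_tz_{t-1})^2,\qquad \mathcal E_l(\zeta)=\sum_{t\le l}\omega_t(\zeta_t-\theta_t\zeta_{t-1})^2 .$$

**Lemma 3.** For all $\zeta$ and all $1\le l\le T$,

$$\frac{n^2}{10m^2}|\zeta|_*^2\le\mathcal E_T(\zeta)\le8n^2|\zeta|_*^2, \tag{2}$$

$$\mathcal E_l(\zeta)+\pi_l\zeta_l^2+\sum_{t>l}\zeta_t^2\ge\frac{n^2}{20m^2}|\zeta|_*^2. \tag{3}$$

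*Proof.* The links inside blocks contribute at most $4n^2\|(I-P)\zeta\|^2$. The other links contribute at most

$$2n\sum_b(\zeta_{b,1}^2+\zeta_{b,n}^2)\le4n\|(I-P)\zeta\|^2+8\|P\zeta\|^2.$$

This gives the upper bound in (2).

Let $e_b$ be the contribution of the links inside block $b$, and $f_b$ that of the link entering it. Set $e_0=\bar\zeta_0=0$. By Cauchy–Schwarz, each entry of block $b$ is within $\sqrt{e_b/n}$ of the block mean $\bar\zeta_b$. Thus $\|(I-P)\zeta\|^2\le\mathcal E_T$, and

$$\sqrt n\,|\bar\zeta_b-\theta\bar\zeta_{b-1}|\le\sqrt{f_b}+\sqrt{e_b}+\sqrt{e_{b-1}}.$$

Taking Euclidean norms over $b$ gives $(1-\theta)\|P\zeta\|\le3\sqrt{\mathcal E_T}$. Hence $|\zeta|_*^2\le(1+9m^2/n^2)\mathcal E_T$, which proves (2).

For (3), extend $\zeta_1,\dots,\zeta_l$ to a vector $\zeta'$ by $\zeta'_t=\theta_t\zeta'_{t-1}$. Then $\mathcal E_T(\zeta')=\mathcal E_l(\zeta)$. Obtain $\zeta''$ from $\zeta'$ by setting to zero all blocks after the block of $l$. We have $|\zeta''|_*\le|\zeta'|_*$ and

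$$|\zeta-\zeta''|_*^2\le\|\zeta-\zeta''\|^2\le2\pi_l\zeta_l^2+2\sum_{t>l}\zeta_t^2 .$$

Now use $|\zeta|_*^2\le2|\zeta''|_*^2+2|\zeta-\zeta''|_*^2$ and apply (2) to $\zeta'$. ∎

Define

$$J^\circ(W)=\tfrac12\|W\|_a^2-\tfrac12\|z(W)\|^2+F_0(z(W)).$$

Its Hessian form is $\|v^\perp\|_a^2+\mathcal E_T(z(v))$. By Lemmas 2 and 3, its eigenvalues lie in $[n^2/(10m^2),\,16n^2]$. Its minimizer is $W^\circ=Uz^\circ$, where $z^\circ=\theta^b$ on block $b$, and $\|W^\circ\|^2=\frac1n\sum_{b\le B}\theta^{2b}$.

Suppose that $z_t(W)=0$ for all $t>k$, and let $b_0=\lceil k/n\rceil$. Lemma 2 gives

$$\|W-W^\circ\|^2\ge\frac1n\sum_{b_0<b\le B}\theta^{2b}\ge\theta^{2b_0}(1-\theta^{2m})\|W^\circ\|^2\ge\tfrac15e^{-3k/(nm)}\|W^\circ\|^2. \tag{4}$$

The last step uses $\frac14\le\theta^m\le e^{-1}$ and $\theta\ge\frac12$.

### 6.4 Proof of Theorem 2

Take $D=1$ and $n=m=\lfloor\sqrt{\kappa/160}\rfloor$, so that $nm\ge\kappa/360$. A positive multiple of $J^\circ$ satisfies $A_1)$ and $A_2)$, and $d\le2Bn^3=O(\kappa^2+\kappa k)$. By scale-freeness, we may feed the method the vectors

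$$A^{-1}\nabla J^\circ(W)=W+U\big(\nabla F_0(z(W))-z(W)\big). \tag{5}$$

We claim that $W_l$ is constant on the parts of $\mathcal P_l$. This holds for $l=0$. Suppose it holds up to $l$. Lemma 2 gives $z_t(W_l)=0$ for $t>l$. The vector (5) at $W_l$ then involves only $W_l$ and $u_1,\dots,u_{l+1}$, so it is constant on the parts of $\mathcal P_{l+1}$. The same is true at all earlier iterates.

Coordinates in one part of $\mathcal P_{l+1}$ therefore have equal histories, and $\Psi_{l+1}$ assigns them equal values. This proves the claim. Now apply (4) to $W_k$. ∎

### 6.5 Proof of Theorem 3

Take

$$m=\lfloor\sqrt{\kappa/800}\rfloor,\qquad n=\min\{m,\lfloor\sqrt K/2\rfloor\},$$

so that $nm=\Theta(\tau)$. Let $M=\lceil\max\{M_0,T,\theta^{-B}\}\rceil$, where $M_0$ is a sufficiently large absolute constant. Then $m\le M$ and $n^2\le M$. Set $D=M^{70}$. Since $\theta^{-B}\le16\cdot4^{k/(nm)}$, we have

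$$d\le2M^{72}\le(\kappa e^{k/\tau})^{O(1)}.$$

The quadratic must be modified for two reasons. Random queries can pick up small correlations with the later vectors $u_t$, and exact answers can encode the weights.

**Step 1: the objective.** Define

$$2\Phi_t(z)=\omega_t(z_t-\theta_tz_{t-1})^2+(\pi_t+2)z_t^2-\pi_{t-1}z_{t-1}^2 .$$

If $t$ begins a block, then $\pi_{t-1}=0$, so this is a sum of two squares. Otherwise, with $\pi=\pi_{t-1}\le n-1$ and $y=z_t-z_{t-1}$, it equals

$$(z_t+\pi y)^2+(n^2-\pi-\pi^2)y^2.$$

Thus $2\Phi_t=\|\ell_t(z)\|^2$ for an affine map $\ell_t$ of $(z_{t-1},z_t)$, which is linear for $t\ge2$. Its linear part $\ell_t'$ has norm at most $2n$. Telescoping gives $\sum_t\Phi_t=F_0+\|z\|^2$ and

$$\sum_{t\le l}\|\ell_t'\zeta\|^2=\mathcal E_l(\zeta)+\pi_l\zeta_l^2+2\sum_{t\le l}\zeta_t^2. \tag{6}$$

Let $h_\gamma$ be the Huber function, equal to $\frac12\|y\|^2$ for $\|y\|\le\gamma$ and to $\gamma\|y\|-\frac12\gamma^2$ otherwise. It is $\gamma$-Lipschitz, and its Hessian lies between $0$ and $I$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[4,\infty)$. Put

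$$\gamma=M^{-7},\qquad\gamma_1=M^{-15},\qquad R=M^3.$$

Set $\chi_1=0$, and $\chi_t(z)=\prod_{s\ge t-1}\chi(z_s^2/\gamma^2)$ for $t\ge2$. Define

$$F(z)=\sum_t\big[h_R(\ell_t(z))-\chi_t(z)h_{\gamma_1}(\ell_t(z))\big]-3\sum_t\big[h_R(z_t)-h_{2\gamma}(z_t)\big].$$

Call a weight vector $\tilde a$ *valid* if $\|\tilde a-a\|_\infty\le M^{-30}$. For valid weights, let $\tilde A=\operatorname{diag}(\tilde a)$, $r=\|W\|_{\tilde a}$ and $\tilde z=U^\top\tilde AW$. The instance is

$$J(W)=\tfrac12r^2+5(r-M)_+^2+\chi(r^2/M^{20})F(\tilde z),\qquad\Gamma=\tfrac12\tilde A^{-1}.$$

The gains lie in $[1/(4n^2),1]\subset[1/K,1]$. The oracle returns $J(W)$ and

$$2Y(W)=\alpha W+\chi(r^2/M^{20})\,U\nabla F(\tilde z), \tag{7}$$

where the scalar $\alpha$ is a known function of $r$ and $F(\tilde z)$.

**Step 2: locality.** Let $l\ge1$, and suppose that $|z_t|\le M^{-17}$ for all $t\ge l$. Near $z$, every term of $F$ with index $t>l$ vanishes. So does the dependence of each $\chi_t$ on $z_{l+1},\dots,z_T$. Thus $F$ depends locally only on $z_1,\dots,z_l$.

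It follows that, if

$$r\ge2M^{10}\quad\text{or}\quad|\tilde z_t|\le M^{-17}\ \text{ for all }t\ge l, \tag{8}$$

then both oracle answers are known functions of $W$, $r$, $\tilde z_1,\dots,\tilde z_l$ and $u_1,\dots,u_l$.

**Step 3: curvature.** The function $J$ has a locally Lipschitz gradient, so it suffices to bound its Hessian almost everywhere. Fix a direction $v$ and put $\zeta=z(v)$. Note that $\|\zeta\|^2\le\|v\|_a^2\le M\|v\|^2$. There are three sources of error.

- On the support of $\chi_t$, we have $h_{\gamma_1}(\ell_t)=O(M\gamma\gamma_1)$, with gradient $O(M\gamma_1)$. Also $\|\nabla\chi_t\|=O(M/\gamma)$ and $\|\nabla^2\chi_t\|=O(M/\gamma^2)$. The terms of $\nabla^2F$ containing a derivative of some $\chi_t$ therefore have total norm $O(M^3\gamma_1/\gamma)=O(M^{-5})$.
- The function $F$ is $O(M^5)$-Lipschitz, and $|F(0)|\le M$. The terms containing a derivative of $\chi(r^2/M^{20})$ therefore contribute $O(M^{-5})\|v\|_a^2$.
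- We have $\|\nabla^2F\|=O(M)$ and $\|U^\top\tilde Av-\zeta\|\le M^{-30}\|v\|$. Replacing $\tilde a$ by $a$ in the dependence on $v$ therefore costs $O(M^{-28})\|v\|^2$.

Up to an error $O(M^{-3})\|v\|^2$, we obtain

$$v^\top\nabla^2J\,v=(1+\beta)\|v\|_a^2+\chi(r^2/M^{20})\Big[\sum_t\lambda_t\|\ell_t'\zeta\|^2-3\sum_t\nu_t\zeta_t^2\Big]. \tag{9}$$

Here $\beta\in[0,10]$ comes from the radial term, and $\beta\ge5$ when $r\ge2M$. We have $\nu_t\in\{0,1\}$, with $\nu_t=0$ when $|\tilde z_t|<2\gamma$. Finally $\lambda_t\in[0,1]$, because $h_R\circ\ell_t$ is in its quadratic regime whenever $\chi_t>0$.

By (2), (6) and $\|\zeta\|^2\le n^2|\zeta|_*^2$, the right side of (9) is at most

$$11n^2\|v\|^2+10n^2|\zeta|_*^2\le31n^2\|v\|^2.$$

If $r\ge2M$, it is at least $3\|v\|_a^2$.

Suppose instead that $r<2M$. Then $\|\tilde z\|\le4M$, the outer cutoff equals $1$, and every $h_R$ is in its quadratic regime. Let $l$ be the largest index with $\chi_l(\tilde z)=0$. For $t\le l$ we have $\chi_t=0$, so $\lambda_t=1$. For $t>l$ we have $\chi_t>0$, so $\nu_t=0$. By (6), (3) and Lemma 2, the right side of (9) is at least

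$$\|v^\perp\|_a^2+\mathcal E_l(\zeta)+\pi_l\zeta_l^2+\sum_{t>l}\zeta_t^2\ge\frac{n^2}{20m^2}\|v\|^2 .$$

After absorbing the error, the eigenvalues of $\nabla^2J$ lie in $[n^2/(25m^2),\,32n^2]$. The ratio of the endpoints is $800m^2\le\kappa$. Multiplying $J$ by a known constant gives $A_1)$ and $A_2)$ without changing the information in the answers.

**Step 4: the minimizer.** Since $z_T^\circ\ge1/M>2\gamma$, all $\chi_t$ vanish near $z^\circ$. There,

$$F=F_0-\tfrac12\|z\|^2+3\sum_th_{2\gamma}(z_t),$$

so $\|z^\circ+\nabla F(z^\circ)\|\le6\gamma\sqrt T$. At $W^\circ$ we have $r<M$ and $\|\tilde z-z^\circ\|\le M^{-29}$. Consequently

$$\|\nabla J(W^\circ)\|=\|\tilde AU(z^\circ+\nabla F(\tilde z))\|=O(M^{-5}).$$

Strong convexity now gives

$$\|W_*-W^\circ\|=O(M^{-3}). \tag{10}$$

**Step 5: hiding the later vectors.** Apply one uniformly random permutation of the coordinates to $a$ and to all $u_t$. Independently, draw $\xi\sim\mathcal N(0,I)$ and set

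$$\tilde a=a+\sigma\xi,\qquad\sigma=M^{-30}/d.$$

By Markov's inequality for $\|\xi\|^2$, the weights are valid except with probability $1/d$. Fix the algorithm's random seed. Write its queries as $W_1,\dots,W_k$ and its output as $W_{k+1}$.

Consider an ideal run. After query $l$, reveal $u_l$ and the numbers $r^2,\tilde z_1,\dots,\tilde z_l$. Answer with the known functions from Step 2, or arbitrarily if $r^2<0$. We claim that, with probability at least $7/8$,

$$|\langle Au_t,W_l\rangle|\le M^{-29}\|W_l\|\qquad\text{for all }l\le k+1\text{ and }t\ge l. \tag{11}$$

Each revealed number is a linear measurement $\langle f,\tilde a\rangle$, where $f$ is determined by what has already been revealed. There are at most $M^2$ measurements. By Gram–Schmidt we may take the vectors $f$ to be orthonormal, skipping dependent ones. Given the permutation and the past, each new measurement then has law $\mathcal N(\langle f,a\rangle,\sigma^2)$.

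In a second run, replace each measurement by the rounding of $\langle f,a\rangle$ to the grid $(\sigma/d)\mathbb Z$, plus fresh $\mathcal N(0,\sigma^2)$ noise. This changes the joint law of the permutation and the transcript by at most $M^2/d$ in total variation.

Since $|\langle f,a\rangle|\le M\sqrt d$, each rounded value has at most $d^4$ possibilities. Condition on the fresh noises. In the second run, $W_l$ is then the value of one of at most $d^{4M^2}$ fixed functions of $u_1,\dots,u_{l-1}$.

Fix one such function, with value $x$, and condition on $u_1,\dots,u_{l-1}$. For $t\ge l$, the vector $y=Au_t$ is uniformly permuted within the parts of $\mathcal P_{l-1}$. By Lemma 2, $\langle x,y\rangle$ has mean zero.

Expose the entries $y_i$ in order of decreasing $|x_i|$. The increment of the Doob martingale of $\langle x,y\rangle$ at $i$ is $(x_i-\bar x)(y_i-\bar y)$. Here $\bar x$ averages $x$ over the other unexposed positions in the part of $i$, and $\bar y$ averages the values remaining in that part before the exposure. The increment is zero at the last position of a part. In all cases it is at most $4|x_i|\|y\|_\infty$ in absolute value.

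Since $\|y\|_\infty^2\le M^{-69}$, Azuma's inequality gives

$$\mathbb P\big(|\langle x,y\rangle|>M^{-29}\|x\|\big)\le2e^{-M^{11}/32}.$$

A union bound shows that (11) fails in the ideal run with probability at most

$$M^2/d+2M^2d^{4M^2}e^{-M^{11}/32}\le1/8.$$

**Step 6: conclusion.** Suppose that the weights are valid and (11) holds. If $W_l$ has $r<2M^{10}$, then $\|W_l\|\le4M^{10}$, and for $t\ge l$,

$$|\tilde z_t|\le(M^{-29}+M^{-30})\|W_l\|\le M^{-17}.$$

Thus (8) holds at every query. By induction, the real run coincides with the ideal run.

If $\|\hat W\|\ge M$, then $\|\hat W-W_*\|\ge\|W_*\|$, because $\|W_*\|\le2\sqrt M$. Otherwise, (11) places $\hat W$ within $M^{-27}$ of

$$W'=\hat W-\sum_{t>k}z_t(\hat W)u_t,$$

to which (4) applies. Both $\|W'-W^\circ\|$ and $\|W^\circ\|$ are at least $\theta^B/\sqrt n\ge M^{-2}$. Together with (10), this yields

$$\|\hat W-W_*\|^2\ge\tfrac16e^{-3k/(nm)}\|W_*\|^2 .$$

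The weights are valid and this inequality holds with joint probability at least $3/4$. Averaging over the seed and the instance, some fixed valid instance has the same property with probability at least $3/4$ over the seed. Since $nm=\Theta(\tau)$, the theorem follows. ∎

### 6.6 Proof of Corollaries 1 and 2

For the upper bound in Corollary 1, use part 1 of Theorem 1 when $K\le\kappa$, and part 2 with $\delta=1/4$ otherwise. Both $\log\kappa$ and $\log d$ are $O(\log(1/\epsilon))$. For the lower bound, apply Theorem 3 with

$$k=\big\lfloor C_0^{-1}\tau\ln(1/(7\epsilon))\big\rfloor.$$

The resulting dimension is at most $\epsilon^{-C_0-1}$.

For Corollary 2, give one sample of class $j$ the loss $N_jJ$, and give the other samples loss zero. Every class then has mean loss $J$ and coordinate variances $(N_j-1)(\partial_iJ)^2$. All the supplied ratios can therefore be computed from $Y$.

Apply Theorem 3 with $K=\infty$ to the algorithm that simulates the method with all sampled gradients set to zero. On the resulting finite sum, the true run agrees with the simulation with probability at least $3/4$. Hence the lower bound holds with probability at least $1/2$. ∎

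## References

[1] A. Chen, J. Zhang, Z. Zhang, Z. Li. MSTGD: A memory stochastic stratified gradient descent method with an exponential convergence rate. arXiv:2202.10923, 2022.

[2] Y. Arjevani. Limitations on variance-reduction and acceleration schemes for finite sum optimization. arXiv:1706.01686, 2017.

[3] D. Kingma, J. Ba. Adam: A method for stochastic optimization. ICLR, 2015.

[4] F. Orabona, D. Pál. Scale-free online learning. arXiv:1601.01974, 2016.

[5] Z. Zhuang, M. Liu, A. Cutkosky, F. Orabona. Understanding AdamW through proximal methods and scale-freeness. arXiv:2202.00089, 2022.

[6] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

[7] Y. Nesterov. *Introductory Lectures on Convex Optimization.* Kluwer, 2004.

[8] S. Dereich, A. Jentzen, A. Riekert. Sharp higher order convergence rates for the Adam optimizer. arXiv:2504.19426, 2025.

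[9] A. Jambulapati, J. Li, C. Musco, A. Sidford, K. Tian. Fast and near-optimal diagonal preconditioning. arXiv:2008.01722, 2020.

[10] C. Bekas, E. Kokiopoulou, Y. Saad. An estimator for the diagonal of a matrix. *Applied Numerical Mathematics* 57, 2007.

[11] S. Vaswani, Y. Sun, R. Babanezhad. Convergence of steepest descent and Adam under non-uniform smoothness. arXiv:2605.30648, 2026.

[12] J. M. Aguirre, D. M. Ostrovskii. Entropy-smooth convex optimization cannot be accelerated. arXiv:2607.27476, 2026.

[13] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. arXiv:1605.08003, 2016.

[14] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming* 184, 2020.

[15] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Generalization in adaptive data analysis and holdout reuse. NeurIPS, 2015.
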